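\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Ex}{\mathbb{E}\,}
\newcommand{\alg}{\texttt{FOCUS}}
\newcommand{\avg}{\frac1N\sum_{i=1}^N}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}

\title{Exact and Linear Convergence of \alg{} under Arbitrary\\ Client Participation Follows from One Inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The federated algorithm \alg{} of Ying, Li and Yang converges exactly, with a constant learning rate, under arbitrary client participation. Their main theorem gives a linear rate for strongly convex and for Polyak--\L{}ojasiewicz (PL) losses, and an $O(1/R)$ rate after $R$ rounds for general nonconvex losses. We derive all three rates from one Lyapunov inequality, whose proof takes about a page. The proof allows learning rates at least as large as the original ones and gives the same or better constants. We also show that the printed theorem needs two corrections: its PL case omits a condition on the number of local steps that the original proof uses, and its Lyapunov functions put too much weight on the consensus error.
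\end{abstract}

\section{Introduction}

In Federated Learning (FL), a server and $N$ clients cooperate to minimize
\begin{equation}
F(x):=\avg f_i(x),\qquad x\in\mathbb R^d,
\end{equation}
where only client $i$ can evaluate $f_i$. Clients take several local steps between communications, and they show up with unequal and unknown probabilities. Either feature can bias the limit of a method with a constant learning rate.

\citet{ying} removed both biases with \alg{}, an algorithm derived from push-pull methods on time-varying graphs. The proof of their main theorem (their Theorem~1) first rewrites the algorithm with random stochastic matrices. It then carries out a separate descent computation for each of three function classes, and combines each with a consensus estimate. This suggests the following question.

\begin{center}
\fbox{\parbox{0.93\linewidth}{\textbf{Question}: \textit{Can one short argument give all three rates, without shrinking the learning rate or losing anything in the constants?}}}
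\end{center}

We show that it can. Our contributions are the following.
\begin{itemize}
\item We handle the local updates by one geometric sum. Whenever a client participates, the point at which its stored gradient was evaluated moves closer to the server's model by a fixed factor.
\item We show that the function gap and the squared distance to the optimum obey the same descent inequality. Adding it to the consensus recursion proves the three cases together (Table~\ref{tab:compare}).
\item We give counterexamples to the two details of the printed theorem that we change.
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{l|cc}
\toprule
 & \citet{ying} & This paper\\
\midrule
Stochastic-matrix reformulation & used & not used\\
Lyapunov or summation arguments & one per case & one in total\\
Conditions on the learning rate $\eta$ & three or four per case & the same two in all cases\\
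Strongly convex rate & $1-\eta\mu N/2$ & $1-\eta\mu N$\\
PL rate & $1-\eta\beta N$ & $1-\eta\beta N$\\
Nonconvex bound & $8\Delta/(\eta NR)$ & $2\Delta/(\eta NR)$\\
\bottomrule
\end{tabular}
\caption{The two analyses of \alg{}. Here $\Delta=F(x_0)-\inf F$, and both nonconvex bounds are for zero initial consensus error.}
\label{tab:compare}
\end{table}

\section{Related Work}

To our knowledge, the original proof is the only earlier proof of the theorem. We keep its division into a descent lemma and a consensus lemma, but use neither of its lemmas. The reading of \alg{} as a delayed gradient method, equation~\eqref{eq:server} below, is also due to \citet[Section~5.1]{ying}.

With one local step and one uniformly sampled client per round, \alg{} is SAG \citep{sag12,sag17}. The analysis of \citet{sag17} allows larger steps in that special case, but it is computer-aided. \citet{zhu} recently gave a short analysis of SAG and related methods. They bound the delays with high probability, use a Lyapunov function over a window of past gradients, and treat a burn-in period separately. Their step size for SAG depends on the horizon and the failure probability, and there are no local updates. Our argument needs no delay bound, window or burn-in.

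The closest technique comes from error feedback. The descent inequality for $F$ that retains the negative squared step is from the analysis of PAGE \citep{page}. Using that term to pay for a contracting error is the argument for EF21 \citep{ef21}, which \citet{ef21pp} extended to unequal participation probabilities. Once the local updates are known to contract, our PL and nonconvex cases follow this pattern. EF21-P \citep{ef21p} evaluates all gradients at one common lagging point and also covers strong convexity, with a bound that mixes the distance and the function gap. Applying convexity at the lagging point is familiar from inexact oracles \citep{devolder} and from SCAFFOLD \citep{scaffold}.

What we add is the contraction~\eqref{eq:local} for the local loop of \alg{}, and the common form~\eqref{eq:angle}, which lets the strongly convex distance bound share the rest of the proof with the other two cases.

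\section{\alg{}, Stored Gradients, and Arbitrary Client Participation}

\subsection{The Algorithm}

Fix a learning rate $\eta>0$ and a number $\tau\ge1$ of local steps. At the start of round $r$, the server holds a model $x_r$ and a tracker $y_r$. Client $i$ stores the last gradient it computed, and we write $z_{r,i}$ for the point at which that gradient was evaluated. Let $S_r$ be the set of participants. Algorithm~1 of \citet{ying} runs the first three lines below for each $i\in S_r$, and then the last line at the server:
\begin{equation}\label{eq:alg}
\boxed{\begin{aligned}
&u_{-1,i}=z_{r,i},\quad u_{0,i}=x_r,\quad v_{0,i}=0 &&\text{(Pull)}\\
&v_{t+1,i}=v_{t,i}+\nabla f_i(u_{t,i})-\nabla f_i(u_{t-1,i}),\quad u_{t+1,i}=u_{t,i}-\eta v_{t+1,i} &&(0\le t<\tau)\\
&z_{r+1,i}=u_{\tau-1,i} &&\text{(Store)}\\
&y_{r+1}=y_r+\textstyle\sum_{i\in S_r}v_{\tau,i},\quad x_{r+1}=x_r-\eta y_{r+1} &&\text{(Push)}
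\end{aligned}}
\end{equation}
For $i\notin S_r$ we have $z_{r+1,i}=z_{r,i}$. In the single-index notation of \citet{ying}, $x_r$ is $\bar x_{r\tau+1}$ and $z_{r,i}$ is $x_{r\tau,i}$.

As in the original analysis, the tracker starts from the stored gradients: $y_0=\sum_i\nabla f_i(z_{0,i})$. The points $x_0$ and $z_{0,i}$ are arbitrary and deterministic. We call the start \emph{synchronized} if $z_{0,i}=x_0$ for all $i$. The original pseudocode instead sets $y_0$ and the stored gradients to zero, and Appendix~\ref{app:init} covers that choice too.

\subsection{Participation Model}

\begin{assumption}[Arbitrary Client Participation]\label{as:part}
There is $p\in(0,1]$ such that $\Pr(i\in S_r\mid S_0,\dots,S_{r-1})\ge p$ for every client $i$ and round $r$.
\end{assumption}

In \citet{ying}, the sets $S_r$ are drawn afresh in each round with $\Pr(i\in S_r)=p_i>0$, so Assumption~\ref{as:part} holds with $p=\min_ip_i$. Their conditions are stated through $q_{\min}=\min_iq_i$, where $q_i=\Ex[\mathbf 1\{i\in S_r\}/|S_r|]$ and $0/0=0$. Since $q_i\le p_i$ and $\sum_iq_i\le1$,
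\begin{equation}\label{eq:q}
q_{\min}\le\min\{p,\,1/N\}.
\end{equation}

\section{Performance Analysis}

We now state the assumptions on the losses and the theorem. The complete proof is in Appendix~\ref{app:proof}. Throughout, $F^\star:=\inf F$ is finite.

\begin{assumption}[$L$-Smoothness]\label{as:smooth}
Each $\nabla f_i$ is $L$-Lipschitz.
\end{assumption}
\begin{assumption}[$\mu$-Strong Convexity]\label{as:sc}
Each $f_i$ is $\mu$-strongly convex, with $\mu>0$. The minimizer of $F$ is denoted by $x^\star$.
\end{assumption}
\begin{assumption}[PL Condition]\label{as:pl}
For some $\beta>0$ and all $x$, $\|\nabla F(x)\|^2\ge2\beta(F(x)-F^\star)$.
\end{assumption}

Assumption~\ref{as:smooth} is the standard meaning of smoothness and the one used in the original proofs, although the original assumption displays only the resulting quadratic upper bound. It forces $\mu\le L$. It also gives $\|\nabla F\|^2\le2L(F-F^\star)$, so $\beta\le L$ unless $F$ is constant. In that trivial case we take $\beta\le L$ by convention.

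Define the effective step and the consensus error by
\[
\gamma:=\eta N,\qquad D_r:=\avg\Ex\|x_r-z_{r,i}\|^2 .
\]

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:part} and~\ref{as:smooth} hold, and suppose that
\begin{equation}\label{eq:step}
\eta\le\frac{p}{8LN}\qquad\text{and}\qquad \eta L(\tau-1)\le\frac12 .
\end{equation}
Then \alg{} satisfies the following for every $R\ge1$.
\begin{itemize}
\item \textbf{$\mu$-Strongly Convex}: if Assumption~\ref{as:sc} holds, then
\[
\Ex\|x_R-x^\star\|^2\le\Psi_R\le(1-\eta\mu N)^R\,\Psi_0 .
\]
\item \textbf{$\beta$-PL Condition}: if Assumption~\ref{as:pl} holds, then
\[
\Ex F(x_R)-F^\star\le\Phi_R\le(1-\eta\beta N)^R\,\Phi_0 .
\]
\item \textbf{General Nonconvex}: with no further assumption,
\[
\frac1R\sum_{r=0}^{R-1}\Ex\|\nabla F(x_r)\|^2\le\frac{2\Phi_0}{\eta NR}.
\]
\end{itemize}
Here $\Psi_r:=\Ex\|x_r-x^\star\|^2+\frac{8\gamma L}{p}D_r$ and $\Phi_r:=\Ex F(x_r)-F^\star+\frac{4\gamma L^2}{p}D_r$. At a synchronized start, $\Psi_0=\|x_0-x^\star\|^2$ and $\Phi_0=F(x_0)-F^\star$.
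\end{theorem}

\subsection{Why Does This Give the Original Theorem?}

Theorem~1 of \citet{ying} bounds the same three errors, as follows.
\begin{center}\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{lll}
\toprule
Case & $\eta$ is at most each of & Bound\\
\midrule
Strongly convex & $\frac{\mu}{9NL^2},\ \frac1{3L(\tau-1)},\ \frac{q_{\min}^{3/2}}{8L\sqrt N}$ & $(1-\eta\mu N/2)^R\,\widetilde\Psi_0$\\
PL & $\frac{3q_{\min}}{32N},\ \frac{q_{\min}}{12\beta N},\ \frac{q_{\min}}{16L^2},\ \frac{q_{\min}^{3/2}}{8L\sqrt N}$ & $(1-\eta\beta N)^R\,\widetilde\Phi_0$\\
Nonconvex & $\frac1{2L(\tau-1)},\ \frac{q_{\min}}{16L\sqrt{2N}},\ \frac1{4LN},\ \frac{q_{\min}^{3/2}}{8L\sqrt N}$ & $8(F(x_0)-F^\star)/(\eta NR)$\\
\bottomrule
\end{tabular}
\end{center}
With $x_{-1}:=x_0$, the printed Lyapunov functions are
\begin{align*}
\widetilde\Psi_r&=\Ex\|x_r-x^\star\|^2+(1-8\eta\tau LN)\textstyle\sum_i\Ex\|x_{r-1}-z_{r,i}\|^2,\\
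\widetilde\Phi_r&=\Ex F(x_r)-F^\star+(1-4\eta L^2)\,ND_r .
\end{align*}

\textbf{Learning rates.} The last entry of each list implies the first condition in~\eqref{eq:step}, because~\eqref{eq:q} gives
\[
\frac{q_{\min}^{3/2}}{8L\sqrt N}=\frac{q_{\min}\sqrt{Nq_{\min}}}{8LN}\le\frac p{8LN}.
\]
The strongly convex and nonconvex lists also imply the second condition. The printed PL list has no condition on $\tau$, and without one the PL bound is false (Appendix~\ref{app:tau}). The original PL proof assumes $\eta\le1/(2(\tau-1)LN)$, which implies ours.

\textbf{Error bounds.} At a synchronized start, $\Psi_0=\widetilde\Psi_0$ and $\Phi_0=\widetilde\Phi_0=F(x_0)-F^\star$. Theorem~\ref{thm:main} therefore gives all three bounds in the table. The original nonconvex proof likewise assumes zero initial consensus error.

The PL bound follows at every other start too: $\eta\le q_{\min}/(16L^2)$ gives $4\eta L^2/p\le\frac14\le1-4\eta L^2$, so $\Phi_0\le\widetilde\Phi_0$. Similarly, $\Psi_0\le\widetilde\Psi_0$ at every start if $8\eta L/p\le1-8\eta\tau LN$. Unsynchronized starts need some such proviso, since the printed weight, and with it $\widetilde\Psi_0$, can be negative (take $N=L=\mu=1$, $\tau=2$, $\eta=1/9$).

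\textbf{Lyapunov functions.} The printed theorem also asserts that $\widetilde\Psi_R$ and $\widetilde\Phi_R$ themselves obey the first two bounds. This is false for large $N$ (Appendix~\ref{app:weight}). Theorem~\ref{thm:main} proves the assertion with corrected consensus terms, so the consensus error still decays at the stated linear rates.

\subsection{Why Is One Inequality Enough?}

A server step $-\gamma g$ creates consensus error of order $\gamma^2\|g\|^2/p$. The original proof bounds $\|g\|^2$ by the true gradient and the consensus error. This couples the two recursions, and the coupling is then resolved separately for each function class. We never bound $\|g\|^2$. The descent inequality contains the term $-\frac\gamma4\|g\|^2$, whether progress is measured by $F-F^\star$ or by $\frac L2\|x-x^\star\|^2$. That term cancels the cost of the new consensus error as soon as $\gamma L\le p/8$.

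\section{Conclusion}

The three convergence guarantees for \alg{} rest on two facts. Participation contracts a client's consensus error, and each server step pays for the consensus error it creates. Adding the two estimates gives inequality~\eqref{eq:master}, from which each rate follows in a line.

\textbf{Limitations.} We treat exact gradients, which is the setting of the main theorem of \citet{ying}, and not their stochastic variant. We do not claim that the learning rates in~\eqref{eq:step} are the largest possible.

\textbf{Future Work.} Assumption~\ref{as:part} already allows dependence between rounds, including Markov participation whose conditional probabilities are bounded below. Schedules that force a client to be absent in some rounds would require a contraction over several rounds.

\appendix

\section{Proof of the Convergence of \alg{}}\label{app:proof}

We use two textbook inequalities \citep[Lemma~1.2.3 and Theorem~2.1.5]{nesterov}. If $\nabla f$ is $L$-Lipschitz, then for all $x$ and $z$,
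\begin{align}
f(x)&\le f(z)+\ip{\nabla f(z)}{x-z}+\tfrac L2\|x-z\|^2,\label{eq:upper}\\
f(x)&\ge f(z)+\ip{\nabla f(z)}{x-z}+\tfrac1{2L}\|\nabla f(x)-\nabla f(z)\|^2\quad\text{if $f$ is also convex.}\label{eq:lower}
\end{align}
Assumptions~\ref{as:part} and~\ref{as:smooth} and the conditions~\eqref{eq:step} are in force, so $\gamma L\le p/8$. All expectations are finite, because each iterate takes finitely many values.

\subsection{The Server Recursion}

The local tracker in~\eqref{eq:alg} telescopes to $v_{\tau,i}=\nabla f_i(z_{r+1,i})-\nabla f_i(z_{r,i})$. By induction, $y_r=\sum_i\nabla f_i(z_{r,i})$. Hence
\begin{equation}\label{eq:server}
x_{r+1}=x_r-\gamma g_r,\qquad g_r:=\avg\nabla f_i(z_{r+1,i}).
\end{equation}

\subsection{Descent Lemma}

We measure the error by a function $H$ and the progress by a function $P$, chosen in one of two ways:
\begin{align*}
\text{(a)}\quad&H(x)=F(x)-F^\star, &&P(x)=\tfrac12\|\nabla F(x)\|^2;\\
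\text{(b)}\quad&H(x)=\tfrac L2\|x-x^\star\|^2, &&P(x)=L\,(F(x)-F^\star),\quad\text{under Assumption~\ref{as:sc}.}
\end{align*}

\begin{lemma}[Descent]\label{lem:descent}
For any points $x,z_1,\dots,z_N$, let $g=\frac1N\sum_i\nabla f_i(z_i)$ and $\delta=\frac1N\sum_i\|x-z_i\|^2$. For both choices of $(H,P)$,
\[
H(x-\gamma g)\le H(x)-\gamma P(x)-\frac\gamma4\|g\|^2+\frac{\gamma L^2}2\,\delta .
\]
\end{lemma}

\begin{proof}
In both cases $\nabla H$ is $L$-Lipschitz. Since $\gamma L\le\frac12$, inequality~\eqref{eq:upper} gives $H(x-\gamma g)\le H(x)-\gamma\ip{\nabla H(x)}g+\frac\gamma4\|g\|^2$. It therefore suffices to show that
\begin{equation}\label{eq:angle}
\ip{\nabla H(x)}g\ge P(x)+\frac12\|g\|^2-\frac{L^2}2\,\delta .
\end{equation}
In case (a), this is the inequality $\|\nabla F(x)-g\|^2\le L^2\delta$ with the square expanded, and that inequality follows from Jensen's inequality and smoothness.

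In case (b), subtract~\eqref{eq:lower} for $f_i$ at $(x^\star,z_i)$ from~\eqref{eq:upper} for $f_i$ at $(x,z_i)$:
\[
f_i(x)-f_i(x^\star)\le\ip{\nabla f_i(z_i)}{x-x^\star}+\frac L2\|x-z_i\|^2-\frac1{2L}\|\nabla f_i(z_i)-\nabla f_i(x^\star)\|^2 .
\]
The vectors $\nabla f_i(z_i)-\nabla f_i(x^\star)$ have mean $g$, so their mean squared norm is at least $\|g\|^2$. Averaging over $i$ and multiplying by $L$ gives~\eqref{eq:angle}.
\end{proof}

\subsection{Consensus Lemma}

\begin{lemma}[Consensus]\label{lem:consensus}
Let $D_r^+:=\frac1N\sum_i\Ex\|x_r-z_{r+1,i}\|^2$. Then
\[
D_r^+\le\Big(1-\frac p2\Big)D_r
\qquad\text{and}\qquad
D_{r+1}\le\Big(1-\frac p4\Big)D_r+\frac{4\gamma^2}p\,\Ex\|g_r\|^2 .
\]
\end{lemma}

\begin{proof}
Let $i\in S_r$. By~\eqref{eq:alg} and smoothness, $\|v_{1,i}\|\le L\|x_r-z_{r,i}\|$, and $\|v_{t+1,i}\|\le(1+\eta L)\|v_{t,i}\|$ for $t\ge1$. Since $(1+\eta L)^{\tau-1}\le\sqrt e<\frac53$,
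\begin{equation}\label{eq:local}
\|x_r-z_{r+1,i}\|\le\eta\sum_{t=1}^{\tau-1}\|v_{t,i}\|
\le\frac{(1+\eta L)^{\tau-1}-1}L\,\|v_{1,i}\|
\le\frac{2}{3L}\|v_{1,i}\|
\le\frac23\|x_r-z_{r,i}\| .
\end{equation}
So the squared distance from a client's stored point to $x_r$ is at least halved if the client participates, and is unchanged otherwise. The sets $S_0,\dots,S_{r-1}$ determine $x_r$ and $z_{r,i}$, and given these sets the client participates with probability at least $p$. This proves the first claim.

For the second, write $x_{r+1}-z_{r+1,i}=(x_r-z_{r+1,i})-\gamma g_r$ and apply $\|a+b\|^2\le\frac{\|a\|^2}{1-s}+\frac{\|b\|^2}s$ with $s=p/4$:
\[
D_{r+1}\le\frac{D_r^+}{1-p/4}+\frac{4\gamma^2}p\,\Ex\|g_r\|^2 .
\]
Now use the first claim and $1-p/2\le(1-p/4)^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Let $\omega:=4\gamma L^2/p$ and $V_r:=\Ex H(x_r)+\omega D_r$. Thus $V_r=\Phi_r$ in case (a) and $V_r=\frac L2\Psi_r$ in case (b). Apply Lemma~\ref{lem:descent} with $x=x_r$ and $z_i=z_{r+1,i}$, so that $g=g_r$ and $\Ex\delta=D_r^+\le D_r$. Take expectations and add $\omega$ times the second inequality of Lemma~\ref{lem:consensus}:
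\[
V_{r+1}\le V_r-\gamma\,\Ex P(x_r)-\frac p8\,\omega D_r-\frac\gamma4\Big(1-\frac{64\gamma^2L^2}{p^2}\Big)\Ex\|g_r\|^2 .
\]
Here we used $\gamma L^2/2=p\omega/8$. Since $\gamma L\le p/8$, we obtain
\begin{equation}\label{eq:master}
\boxed{\;V_{r+1}\le V_r-\gamma\big(\Ex P(x_r)+L\,\omega D_r\big).\;}
\end{equation}
\begin{itemize}
\item \textbf{Strongly convex.} In case (b), $F(x)-F^\star\ge\frac\mu2\|x-x^\star\|^2$ says that $P\ge\mu H$. As $L\ge\mu$, we get $V_{r+1}\le(1-\gamma\mu)V_r$.
\item \textbf{PL.} In case (a), Assumption~\ref{as:pl} says that $P\ge\beta H$. As $L\ge\beta$, we get $V_{r+1}\le(1-\gamma\beta)V_r$.
\item \textbf{General nonconvex.} In case (a), summing~\eqref{eq:master} and using $V_R\ge0$ gives $\frac\gamma2\sum_{r<R}\Ex\|\nabla F(x_r)\|^2\le\Phi_0$.\hfill$\square$
\end{itemize}

\section{Complements on the Statement}

Nothing in this appendix is used in the proof above.

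\subsection{Starting from Zero Stored Gradients}\label{app:init}

Write $h_{r,i}$ for the gradient stored by client $i$, and suppose that $h_{0,i}=0$ and $y_0=0$. Under Assumption~\ref{as:sc}, this is the start $z_{0,i}=\arg\min f_i$, so Theorem~\ref{thm:main} applies as it stands.

In the other two cases, replace each distance $\|x-z_{r,i}\|$ by $\|\nabla f_i(x)-h_{r,i}\|/L$ in the definitions of $D_r$, $D_r^+$ and $\delta$. Equation~\eqref{eq:server} holds with $g_r=\frac1N\sum_ih_{r+1,i}$. The proof of case (a) used three properties of the distance, and the new quantity has all of them:
\begin{itemize}
\item It gives $\|\nabla F(x)-g\|^2\le L^2\delta$, by Jensen's inequality.
\item It is $1$-Lipschitz in $x$, so the server step increases it by at most $\gamma\|g_r\|$.
\item It contracts by the factor $\frac23$ on participation. Indeed, $v_{1,i}=\nabla f_i(x_r)-h_{r,i}$, and the first three inequalities in~\eqref{eq:local} give $\|\nabla f_i(x_r)-h_{r+1,i}\|\le L\|x_r-u_{\tau-1,i}\|\le\frac23\|v_{1,i}\|$.
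\end{itemize}
Hence the PL and nonconvex bounds hold with $D_0=\frac1{NL^2}\sum_i\|\nabla f_i(x_0)\|^2$.

The term $D_0$ cannot be dropped for this start. Take $f_{1,2}(x)=(x\pm1)^2/2$, $\tau=1$, $x_0=x^\star=0$, and one client per round. Then $F(x_0)=F^\star$, but $|x_1|=\eta>0$.

\subsection{The PL Case Needs a Condition on $\tau$}\label{app:tau}

Take $N=1$, $f_1(x)=x^2/2$, $L=\beta=q_{\min}=1$, and $x_0=z_{0,1}=1$. The printed PL conditions allow $\eta=1/16$ for every $\tau$. The local loop gives
\[
z_{r+1,1}=z_{r,1}+(1-\eta)^{\tau-1}(x_r-z_{r,1}),\qquad x_{r+1}=x_r-\eta z_{r+1,1}.
\]
For each fixed $r$, induction shows that $z_{r,1}\to1$ and $x_r\to1-r/16$ as $\tau\to\infty$. Thus $F(x_{48})-F^\star\to2$, whereas the printed bound is less than $\widetilde\Phi_0=\frac12$.

\subsection{The Printed Consensus Weights Are Too Large}\label{app:weight}

Take $N\ge2$, $f_i(x)=x^2/2$, $L=\mu=\beta=\tau=1$, and a synchronized start at $1$. Sample one client uniformly and independently in each round, so that $p=q_{\min}=1/N$. The rate $\eta=1/(12N^2)$ meets the printed strongly convex and PL conditions, and $\gamma=1/(12N)$.

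By induction from~\eqref{eq:server}, the iterates $x_0,\dots,x_N$ lie in $[\frac{11}{12},1]$, and each of the first $N$ steps decreases $x_r$ by between $\frac{11}{12}\gamma$ and $\gamma$. Hence $x_N\le x_{N-1}\le1-\frac1{30}$. The expected number of clients that have not yet participated after $N$ rounds is $N(1-1/N)^N\ge N/4$, and each of them has $z_{N,i}=1$. Both printed weights are at least $\frac23$, so
\[
\min\{\widetilde\Psi_N,\widetilde\Phi_N\}\ge\frac23\cdot\frac N4\cdot\frac1{900}=\frac N{5400},
\qquad\text{while}\qquad\widetilde\Psi_0=1,\quad\widetilde\Phi_0=\frac12 .
\]
For $N>5400$, both functions therefore exceed their initial values. In this example any valid weight on the consensus sum must be $O(1/N)$. The weights in Theorem~\ref{thm:main} are $2/(3N)$ and $1/(3N)$.

\end{document}
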